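# Unread Examples: A Sharp Transfer of Linear Speedup from Optimization to Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch SGD and local SGD enjoy a linear speedup in test error as well as in training error. The known proofs use algorithmic stability and need smoothness together with convexity or gradient dominance. We ask whether a speedup in optimization can ever fail to carry over to generalization. Consider any algorithm that reads $N$ of its $n$ examples, leaves $k=n-N\ge2$ unread, and has expected optimization error at most $\epsilon$ on every dataset of size $n$. For an arbitrary nonnegative loss, we prove that its generalization error is $O\big((r+r^2\log(1+r))\epsilon\big)$, where $r=N/k$. This order, including the logarithm, is optimal for all $N$ and $k$. With only one unread example, no such bound exists. As applications, we derive risk bounds with linear speedup for convex and nonconvex local SGD from optimization estimates.

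## 1. Introduction

Minibatch SGD and local SGD spread gradient computations over $M$ machines. In suitable regimes, each machine then needs $M$ times fewer steps to reach a given training error [6, 11, 20, 22]. Lei, Sun and Liu [13] showed that this linear speedup persists for the population risk. They treat each algorithm and each class of losses separately, and add a generalization bound to an optimization bound.

Their speedup results for convex losses draw $O(n)$ indices in total, with replacement. Some examples are therefore used several times, while a constant fraction of the dataset is never read. The empirical risk still charges the algorithm for these unread examples. This leads to the following question.

*If an algorithm minimizes the empirical risk without reading all the data, must it generalize? How many examples have to remain unread?*

The unread examples are not an ordinary validation set, because the optimization guarantee concerns their loss added to the loss on the examples that were read. An algorithm could do badly on the first group and compensate on the second. We determine exactly how much compensation is possible, up to a universal constant.

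1. We bound the generalization error by $O(r+r^2\log(1+r))$ times the worst-case optimization error, where $r$ is the ratio of read to unread examples. The loss need not be convex, smooth, Lipschitz or bounded, and the algorithm may choose its examples adaptively.

2. We prove a matching lower bound for all $N\ge1$ and $k\ge2$. We also show that a single unread example gives no protection.

3. We apply the transfer to minibatch and local SGD. This yields an optimistic bound for convex local SGD, whose absence is noted in [13]. It also yields a bound under the Polyak–Łojasiewicz (PL) condition in which the optimization error is not multiplied by the condition number.

Our method is to test the optimizer on datasets with *repeated examples*. On a dataset generated by a Pólya urn, we rerun the algorithm on a subset that has the usual distribution but is copied more often. An algorithm that overfits would then beat itself. The sharp rate needs in addition a random walk on the number of repeated pairs.

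Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 state the results, Sections 6 and 7 prove them, and Section 8 discusses their limits.

## 2. Related Work

**Algorithmic stability.** Stability analyses of SGD exploit the structure of the loss and of the update [2, 9, 14]. They have been extended to minibatch and local SGD [13] and to bootstrap versions of local SGD [23]. Chen, Jin and Yu [5] bound the sum of stability and optimization error from below. Soloff, Barber and Willett [18] show that bagging stabilizes the predictions of any algorithm with bounded outputs. Our results concern the original algorithm, with no averaging added.

**Generalization from optimization.** An exact empirical minimizer can overfit even a convex problem [4, 17]. Under the PL condition, the generalization error is controlled by the optimization error times the condition number, plus a term of order $1/n$ [15].

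The closest result to ours is due to Koren, Livni, Mansour and Sherman [12]. They prove that $n$ steps of with-replacement SGD, suitably averaged, attain the optimal risk for convex Lipschitz losses. We take from them the idea of separating seen from unseen examples. They control the seen part through the stability of regularized empirical minimization, which needs convexity and adds a term of order $n^{-1/2}$. After order $n\log n$ steps, the same algorithm can overfit [21].

**General learning problems.** Shalev-Shwartz, Shamir, Srebro and Sridharan [17] show that learnability forces the minimal empirical risk to converge to the optimal risk. They run a learner on a resample so small that repetitions are unlikely. We do not assume learnability, use a guarantee at only one dataset size, and allow almost all examples to be read. Transductive learning also uses worst-case datasets with a hidden example [8]. There the learner is scored on the hidden example alone, so compensation cannot occur.

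## 3. Problem Setup

Let $\rho$ be a distribution on $\mathcal Z$, let $\mathcal W$ be a set of models, and let $f:\mathcal W\times\mathcal Z\to[0,\infty)$. For a dataset $D=(z_1,\dots,z_n)$, in which repetitions are allowed, put
$$F_D(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad F(w)=\mathbb E_{z\sim\rho}f(w;z).$$
We assume that $F^*=\inf_wF(w)$ is finite and that all quantities under expectations are measurable. The letter $S$ always denotes an i.i.d. sample of size $n$. For a randomized algorithm $A$, define
$$\operatorname{opt}(A,D)=\mathbb E_AF_D(A(D))-\inf_wF_D(w),\qquad \operatorname{gen}(A)=\mathbb E[F(A(S))-F_S(A(S))].$$
Since $\mathbb E\inf_wF_S(w)\le F^*$,
$$\mathbb EF(A(S))-F^*\le\operatorname{gen}(A)+\mathbb E\operatorname{opt}(A,S).\tag{3.1}$$
The symbols $\lesssim$ and $\asymp$ hide universal constants, and $[n]=\{1,\dots,n\}$.

**Definition 1 (Reading budget).** An algorithm *reads at most $N$ examples* if it accesses its dataset only through queries $i\mapsto z_i$, at no more than $N$ distinct indices. Queries may be adaptive, and the examples obtained may be reused freely. Throughout, $N\ge1$, $k=n-N$ and $r=N/k$.

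**Definition 2 (Patterned dataset).** Let $\pi$ be a possibly random partition of $[n]$. The dataset $D_\pi$ is formed by drawing, given $\pi$, one independent example from $\rho$ for each block and placing it at every position of that block.

**Definition 3 (Pólya urn).** In the urn with parameter $\alpha>0$, each position $t$ independently points to each earlier position with probability $1/(\alpha+t-1)$. With the remaining probability it points nowhere and is called *fresh*. The trees formed by the pointers are the blocks of the *urn partition*. The *Pólya dataset* $X=(x_1,\dots,x_n)$ is the patterned dataset of the urn partition with $\alpha=N$.

We use two classical facts.

- **(P1)** The urn partition is exchangeable, and its restriction to any $m$ positions is an urn partition of $m$ positions [3]. In particular, two positions share a block with probability $1/(\alpha+1)$.
- **(P2)** Take a path on $[m]$ and keep each edge $\{t,t+1\}$ independently with probability $t/(\alpha+t)$. The multiset of component sizes has the same law as the multiset of block sizes of the urn partition of $[m]$. This is the Feller coupling [1].

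## 4. Generalization of Optimization Algorithms

Put
$$\Psi(r)=r+r^2\log(1+r).$$
Table 1 displays the results of this section.

*Table 1: The largest possible ratio of generalization error to worst-case optimization error, over all losses, distributions and algorithms.*

| Unread examples | Ratio |
|---|---|
| $k\ge n/2$ | $\Theta(N/n)$ |
| $2\le k\le n/2$ | $\Theta\big((n/k)^2\log(n/k)\big)$ |
| $k\le1$ | $\infty$ |

### 4.1 Upper Bounds

The main theorem is proved in Section 6.2.

**Theorem 1 (Sharp Transfer).** *Suppose that $A$ reads at most $N\le n-2$ examples and that $\operatorname{opt}(A,D)\le\epsilon$ for all $D\in\mathcal Z^n$. Then*
$$\operatorname{gen}(A)\lesssim\Psi(r)\,\epsilon\qquad\text{and}\qquad \mathbb EF(A(S))-F^*\lesssim(1+\Psi(r))\,\epsilon .$$

**Remark 1 (Linear speedup).** Suppose a parallel method leaves a constant fraction of the data unread. Then any worst-case bound on its optimization error is, up to a constant, a bound on its excess risk. The dependence on the batch size, the number of machines and the number of communication rounds is unchanged. Momentum, clipping, compression and asynchrony require no further generalization analysis.

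Optimization bounds on unbounded domains usually depend on the comparator and on the data. The next theorem, proved in Section 6.1, allows both and has explicit constants.

**Theorem 2 (Transfer with a Comparator Penalty).** *Suppose that $A$ reads at most $N\le n-2$ examples. Let $\Omega$ and $\xi$ be nonnegative real functions such that*
$$\mathbb E_AF_D(A(D))\le F_D(u)+\Omega(u)+\xi(D)\qquad\text{for all }u\in\mathcal W,\ D\in\mathcal Z^n.\tag{4.1}$$
*Put $\epsilon=\max_{D\in\{S,X\}}\mathbb E\,\xi(D)+\max_{D\in\{S,X\}}\mathbb E\,\Omega(A(D))$, and suppose it is finite. Then*
$$\operatorname{gen}(A)\le(28r+216r^3)\,\epsilon .$$

Every entry of $X$ has law $\rho$. Hence a term such as $F_D(w)$ in $\xi$, with $w$ fixed, contributes $F(w)$ under both $S$ and $X$.

### 4.2 Lower Bounds

The following theorem is proved in Section 6.3.

**Theorem 3 (Optimality).**

*(a) For all $N\ge1$ and $k\ge2$, there are a bounded loss, a distribution, a number $\epsilon>0$ and an algorithm satisfying the hypotheses of Theorem 1 whose generalization error and excess risk are both at least $\Psi(r)\epsilon/9$.*

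*(b) For $k\le1$, there are a loss with values in $[0,2]$, a distribution and an algorithm reading $N$ examples such that the optimization error is zero on every dataset, while the generalization error and the excess risk equal $N/n$.*

**Remark 2 (Role of repetitions).** In our constructions the optimization error on an i.i.d. sample is exactly zero. The hypothesis of Theorem 1 therefore cannot be weakened to $\mathbb E\operatorname{opt}(A,S)\le\epsilon$. Overfitting becomes visible as optimization error only when examples are repeated.

## 5. Generalization of Minibatch and Local SGD

Both methods draw indices uniformly with replacement. Such sampling leaves examples unread even after several passes.

**Corollary 4 (Several Passes).** *Suppose that $A$ reads only the examples at $m$ independent uniform indices, and that $\operatorname{opt}(A,D)\le\epsilon$ for all $D$. Let $p=(1-1/n)^m$ and assume $np\ge8$. The event $E$ that at least $np/2$ indices are never drawn has probability at least $1-\exp(-np/8)$, and*
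$$\mathbb E[F(A(S))\mid E]-F^*\lesssim p^{-2}\log(3/p)\,\epsilon .$$

For the rest of this section, let $\mathcal W=\mathbb R^d$ and $n\ge4$. Local SGD starts at $0$ and runs $R$ rounds. In each round, $M$ machines independently take $K$ stochastic gradient steps of size $\eta$ on the shared dataset, and then average their iterates. Write $T=KR$, and let $\bar w_t$ be the mean of the machines' iterates before step $t$. The case $K=1$ is minibatch SGD with batch size $M$.

### 5.1 Convex Case

**Theorem 5 (Risk Bound: Convex Case).** *Let every $f(\cdot\,;z)$ be convex and $L$-smooth, and let $w^*$ minimize $F$. Assume $\eta\le1/(2L)$ and $MKR\le n/2$. Put $\theta=2L\eta/M+L^2\eta^2(K-1)$ and $\hat w=\frac1T\sum_{t=1}^T\bar w_{t+1}$. Then*
$$\mathbb EF(\hat w)-F^*\lesssim(1+\theta)\frac{\|w^*\|^2}{\eta KR}+\theta F^*.$$

**Remark 3 (Optimistic rate).** Let $MKR\asymp n$ and $\eta=M\|w^*\|/\sqrt{LnF^*}$. If $L\eta\le1/2$ and $L\eta(K-1)M\le1$, the bound is of order $\|w^*\|\sqrt{LF^*/n}$, with order $n/M$ steps per machine. It improves as $F^*$ decreases. In [13], a bound of this kind is obtained for minibatch SGD but not for local SGD.

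### 5.2 Nonconvex Case

**Theorem 6 (Risk Bound: PL Condition).** *Let every $f(\cdot\,;z)$ be $L$-smooth and let $0<\mu\le L$. Assume that for all $D\in\mathcal Z^n$ and all $w$,*
$$\|\nabla F_D(w)\|^2\ge2\mu\big(F_D(w)-\inf F_D\big),\qquad \frac1n\sum_{i=1}^n\|\nabla f(w;z_i)-\nabla F_D(w)\|^2\le\sigma^2.$$
*If $\eta\le1/(2LK)$ and $MKR\le n/2$, then*
$$\mathbb EF(\bar w_{T+1})-F^*\lesssim(1-\eta\mu)^{KR}F(0)+\frac{L\eta\sigma^2}{\mu M}+\frac{L^2\eta^2(K-1)\sigma^2}{\mu}.$$

**Remark 4 (Comparison).** Take $\eta=\log n/(\mu KR)$ and $R\ge2M(L/\mu)\log n$. When $K=1$, the factor $M$ in this requirement can be dropped. The bound becomes
$$\frac{F(0)}n+\frac{L\sigma^2\log n}{\mu^2MKR}.$$
The PL analysis in [13] treats $K=1$, and its noise term is $L^2\sigma^2/(\mu^3MR)$. The additional factor $L/\mu$ arises in passing from optimization to generalization. On the other hand, [13] states its PL condition in expectation and permits any number of passes.

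## 6. Proofs on Optimization Algorithms

### 6.1 Proof of Theorem 2

We first remove adaptivity. Let $B$ be the randomized map that takes $N$ examples, shuffles them, and runs $A$, answering the $t$-th new query with the $t$-th shuffled example. The law of its output does not depend on the order of its inputs.

**Lemma 7.** *If $D=(z_1,\dots,z_n)$ is exchangeable, then $(A(D),F_D)$ and $(B(z_1,\dots,z_N),F_D)$ have the same law.*

*Proof.* Condition on the multiset of entries of $D$, so that their order is uniform. Whichever new index $A$ queries, the answer is uniform among the entries not yet revealed. The answers supplied by $B$ have the same law. ∎

Call $d(w,z)=F(w)-f(w;z)$ the *advantage* of $w$ on $z$. It has mean zero when $z\sim\rho$ is independent of $w$. Generate $X$ from the pointers and an i.i.d. sequence $y_1,\dots,y_n$, where a fresh position $t$ receives $y_t$. For a random model $u$, put
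$$\Sigma_t(u)=\sum_{i\le t}\mathbb E\,d(u,x_i).$$
Suppose $(u,x_1,\dots,x_m)$ is independent of the pointers and the $y_t$ with $t>m$. Then $\mathbb E\,d(u,x_{t+1})=\Sigma_t(u)/(N+t)$ for $t\ge m$, and so
$$\Sigma_t(u)=\frac{N+t}{N+m}\,\Sigma_m(u),\qquad m\le t\le n.\tag{6.1}$$
For $m=N$ and $t=n$, the factor equals $\lambda:=1+1/(2r)$.

*Proof of Theorem 2.* Let $D,D'\in\{S,X\}$, and let $u$ have the law of $A(D')$. However $u$ is coupled with $D$, (4.1) gives
$$\mathbb EF_D(A(D))\le\mathbb EF_D(u)+\epsilon.\tag{6.2}$$
Define
$$u_0=B(y_1,\dots,y_N),\qquad u_1=B(x_1,\dots,x_N).$$
By Lemma 7, these have the laws of $A(S)$ and $A(X)$. Their expected empirical risks are finite by (4.1). Their expected population risks are then finite too, since position $n$ is fresh with positive probability. Put $\gamma_0=\operatorname{gen}(A)$ and $\gamma_1=\Sigma_n(u_1)/n$, so that $\mathbb EF_X(A(X))=\mathbb EF(u_1)-\gamma_1$.

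**Step 1: the algorithm competes with itself.** Let $a=\min\{\lfloor k/2\rfloor,N\}$ and $m=N+a$. Using only the pointers of positions $m+1,\dots,m+a$, choose a set $I\subset[m]$ of size $N$ that contains all their targets in $[m]$. This is possible because $a\le N$. Let $u_2=B((x_i)_{i\in I})$ and $g=\mathbb E\,d(u_1,x_1)$.

Condition on these $a$ pointers. They are independent of the exchangeable sequence $x_1,\dots,x_m$, so $u_2$ has the law of $u_1$. Its expected advantage is $g$ at each position of $I$. At each position of $[m]\setminus I$, it is $\mathbb E\,d(u_1,x_{N+1})=g/2$.

Now follow the pointers from a position in $\{m+1,\dots,m+a\}$. If the chain enters $[m]$, it does so in $I$, and the expected advantage is $g$. Otherwise it ends at a fresh position after $m$, and the expected advantage is zero. By induction on the position, the first case has probability $m/(N+m)$. Therefore
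$$\Sigma_{m+a}(u_2)=g\Big(N+\frac a2+\frac{a(N+a)}{2N+a}\Big)=g\Big(N+a+\frac{a^2}{2(2N+a)}\Big).$$
By (6.1), $\Sigma_{m+a}(u_1)=g(N+a)$. Applying (6.1) to both models from time $m+a\le n$ gives
$$\frac{\Sigma_n(u_2)}n=(1+\kappa)\gamma_1,\qquad \kappa=\frac{a^2}{2(2N+a)(N+a)}.$$
Since $\mathbb EF(u_2)=\mathbb EF(u_1)$, inequality (6.2) with $D=X$ and $u=u_2$ says that $\kappa\gamma_1\le\epsilon$. As $\min\{k/3,N\}\le a\le N$, we obtain
$$\gamma_1\le\epsilon/\kappa\le12\max\{1,9r^2\}\,\epsilon.\tag{6.3}$$

**Step 2: return to independent data.** By symmetry, $\mathbb E\,d(u_0,y_i)=n\gamma_0/N$ for $i\le N$. Each of $x_1,\dots,x_N$ is one of $y_1,\dots,y_N$, selected by pointers that are independent of $(u_0,y)$. Thus $\Sigma_N(u_0)=n\gamma_0$, and (6.1) gives $\Sigma_n(u_0)/n=\lambda\gamma_0$.

Apply (6.2) on $X$ with comparator $u_0$, and on $S$ with an independent copy of $u_1$:
$$\mathbb EF(u_1)-\gamma_1\le\mathbb EF(u_0)-\lambda\gamma_0+\epsilon,\qquad \mathbb EF(u_0)-\gamma_0\le\mathbb EF(u_1)+\epsilon.$$
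The sum of these inequalities is $(\lambda-1)\gamma_0\le\gamma_1+2\epsilon$. By (6.3), $\gamma_0\le2r(14+108r^2)\epsilon$. ∎

### 6.2 Proof of Theorem 1

By (3.1), it suffices to bound $\operatorname{gen}(A)$. Theorem 2 with $\Omega=0$ and $\xi=\epsilon$ settles $r\le3$. We therefore assume $r\ge3$, which means $k\le n/4$. We may also assume $\epsilon>0$.

For a partition $\pi$ of $[n]$, define
$$\phi(\pi)=\mathbb E\inf_wF_S(w)-\mathbb E\inf_wF_{D_\pi}(w).$$
This depends only on the block sizes. Write $\phi_j$ for its value on $j$ pairs and $n-2j$ singletons, so that $\phi_0=0$. We need three properties.

First, *merging blocks cannot decrease $\phi$*, and in particular $\phi\ge0$. Indeed, let $\pi'$ be coarser than $\pi$. Fill each block of $\pi'$ with the entry of $D_\pi$ at a uniform position of that block. This produces $D_{\pi'}$ with $\mathbb E[F_{D_{\pi'}}\mid D_\pi]=F_{D_\pi}$, and Jensen's inequality applies.

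Second, let $\pi$ be exchangeable, let $D=D_\pi=(z_1,\dots,z_n)$, and let $u=B(z_1,\dots,z_N)$. By Lemma 7, $\mathbb EF_D(u)\le\mathbb E\inf F_D+\epsilon$. Hence any patterned dataset $D'=D_{\pi'}$ on the same probability space satisfies
$$\mathbb E\phi(\pi)\le\mathbb E\phi(\pi')+\epsilon+\mathbb E[F_{D'}(u)-F_D(u)].\tag{6.4}$$
When using (6.4), we call the first $N$ positions *read* and the others *unread*. To *refresh* a position is to overwrite it with an independent draw from $\rho$.

Third, $\mathbb E\inf F_X\ge\mathbb EF(u_1)-\gamma_1-\epsilon\ge F^*-\gamma_1-\epsilon$. By (6.3), the partition $\pi_X$ of the Pólya dataset satisfies
$$\mathbb E\phi(\pi_X)\le Q\epsilon,\qquad Q:=109r^2.\tag{6.5}$$

The goal is to prove $\phi_k\lesssim\epsilon r\log r$. We first do so for a smaller number of pairs.

**Lemma 8 (Few Pairs).** *There is $s\in[k]$ with $k/s\lesssim r^3$ and $\phi_{s-1}\lesssim\epsilon r\log r$.*

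*Proof.* Put $m_0=\lfloor k/2\rfloor$, $q=1/(2rQ)$ and $\alpha=m_0/q$. Note that $\alpha\ge N$. For $0\le m\le m_0$, define an exchangeable partition $\pi_m$ as follows. Choose a uniform set $J$ of $m$ positions, partition it by the urn with parameter $\alpha$, and leave the other positions as singletons. The function $G(m)=\mathbb E\phi(\pi_m)$ is nondecreasing, by (P1) and monotonicity under merging.

**Step 1: thinning.** Let $m'=|J\cap[N]|$. We claim that
$$G(m)\le\mathbb EG(m')+3\epsilon.\tag{6.6}$$
Let $D=D_{\pi_m}$ and $d_i=d(u,z_i)$. The $d_i$ are integrable because $D$ always has an unread singleton. Condition on $J$ and on the read examples with their partition. By (P1), an unread position of $J$ then copies each read position of $J$ with probability $1/(\alpha+m')$, and otherwise holds a new example. Consequently
$$\mathbb E[F(u)-F_D(u)]=\frac1n\sum_{i\le N}\mathbb Ed_i+\ell,\qquad \ell=\frac1n\mathbb E\Big[\beta\sum_{i\in J\cap[N]}d_i\Big],$$
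where $\beta=(m-m')/(\alpha+m')\le q$. Refreshing all unread positions leaves the block sizes of $\pi_{m'}$ and changes the expected empirical risk of $u$ by $\ell$. By (6.4), it remains to prove $\ell\le2\epsilon$.

We construct a Pólya dataset on which $\ell$ is counted $Q$ times. Given $J$, order the read positions with $J\cap[N]$ first, and represent their partition by urn pointers. Positions outside $J$ are fresh. Since $\alpha\ge N$, each position is fresh with probability at least that required by the urn with parameter $N$. Independently redirect fresh positions to uniform earlier ones, with the probabilities needed to obtain that urn. This coarsens the partition of $[N]$.

Set $c_i=1+Q\beta$ for $i\in J$ and $c_i=1$ otherwise, so that $c_i\le\lambda$. In each new block choose a uniform position $i$. Give the block the value $z_i$ with probability $c_i/\lambda$, and a new example otherwise. Distinct blocks receive independent values, so continuing the urn to time $n$ produces a Pólya dataset $X$. By (6.1),
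$$\mathbb E[F(u)-F_X(u)]=\frac1n\sum_{i\le N}\mathbb E[c_id_i]=\frac1n\sum_{i\le N}\mathbb Ed_i+Q\ell.$$
Now (6.4) and (6.5) give $0\le G(m)\le(Q+1)\epsilon-(Q-1)\ell$. Hence $\ell\le2\epsilon$.

**Step 2: doubling.** We claim that
$$G(m)\le\tfrac12G(m_0)+\epsilon\qquad\text{if }m\le m_0q/9.\tag{6.7}$$
Again let $D=D_{\pi_m}$. At least $k-m\ge m$ unread positions lie outside $J$. Form $D^+$ by using these positions to enlarge every block of size $l$ to size $2l-1$. Form $D^-$ by keeping one position of each block and refreshing the others.

Given $J$ and the partition, the examples overwritten in $D^+$ and the new examples in $D^-$ are equal in number and independent of $u$. Hence
$$\mathbb E[F_{D^+}(u)+F_{D^-}(u)]=2\,\mathbb EF_D(u).$$
The dataset $D^-$ is i.i.d. Averaging (6.4) for $D^+$ and $D^-$ gives $G(m)\le\frac12\mathbb E\phi(\pi^+)+\epsilon$, where $\pi^+$ is the partition of $D^+$.

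By (P2), the nonsingleton block sizes of $\pi^+$ arise from a path with $m-1$ consecutive pairs of edges. Each pair is kept as a whole, independently, with probability at most $m/\alpha\le q^2/9$. In the path for $\pi_{m_0}$, each of the last $\lfloor m_0/2\rfloor\ge2(m-1)$ edges is kept independently with probability at least $q/3$. We can thus couple the paths so that the second contains the first. This gives $\mathbb E\phi(\pi^+)\le G(m_0)$ and proves (6.7).

**Step 3: iteration.** Iterate the transition $m\mapsto m'$ from $m_0$ for $\tau=\lceil(r+1)\log(36/q)\rceil$ steps. The final state has mean $m_0(N/n)^\tau\le m_0q/36$. It therefore exceeds $m_0q/9$ with probability at most $1/4$. By (6.6) and (6.7),
$$G(m_0)\le3\tau\epsilon+\tfrac14G(m_0)+\tfrac12G(m_0)+\epsilon,$$
so $G(m_0)\lesssim\epsilon r\log r$.

Finally, the path for $\pi_{m_0}$ has $\lfloor k/8\rfloor$ vertex-disjoint edges, each kept with probability at least $q/3$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [10]. Thus, with probability at least $1/2$, at least
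$$s-1:=\big\lfloor\lfloor k/8\rfloor q/3\big\rfloor$$
of these edges are kept. Monotonicity and nonnegativity of $\phi$ give $\phi_{s-1}\le2G(m_0)$. Moreover, $s\le k$ and $k/s\le48/q\lesssim r^3$. ∎

**Lemma 9 (Many Pairs).** *For every $s\in[k]$,*
$$\phi_k\le\phi_{s-1}+\frac{200n}{k}\Big(1+\log\frac nk+\log\Big(1+\frac ks\Big)\Big)\epsilon.$$

*Proof.* **Step 1: a random walk.** Fix $1\le j\le n/2$, and let $D$ have $j$ uniformly placed pairs. Let $h$ count the unread positions whose twin is read, and let $h_0$ count the pairs that are entirely unread. Let $U$ be the set of read positions without a read twin. Let $E$ be the event that position $n$ has a read twin. Define
$$h'=\begin{cases}k\,\mathbf 1_E,&j\le n/8,\\ h,&j>n/8.\end{cases}$$
Then $h'\le|U|$, since $|U|\ge h$ always and $|U|\ge N-2j\ge k$ in the first case.

Form $D'$ by keeping the read examples, copying a uniform $h'$-subset of $U$ into $h'$ unread positions, and refreshing the remaining unread positions. It has $j'=j-h_0-h+h'$ pairs.

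Condition on the read examples, their partition and $u$. By symmetry of the unread positions, $h$ and $h'$ have the same conditional mean. In both $D$ and $D'$, the subset of $U$ that is copied is uniform given its size. Every other unread position has conditional expected loss $F(u)$. Hence $\mathbb EF_{D'}(u)=\mathbb EF_D(u)$. Using (6.4), we obtain
$$\phi_j\le\mathbb E\phi_{j'}+\epsilon,\qquad \mathbb E[j'-j]=-\mathbb Eh_0=-j\,\frac{k(k-1)}{n(n-1)}.\tag{6.8}$$

**Step 2: a Lyapunov function.** On $[0,n/2]$, define
$$\Lambda(x)=\int_0^x\Big(\log\frac n{t+s}+\frac k{t+s}\Big)dt.$$
Then $\Lambda'\ge\log(4/3)>1/4$ and $\Lambda''(x)=-(x+s+k)/(x+s)^2$. We claim that
$$\mathbb E\Lambda(j')-\Lambda(j)<-\frac{k^2}{200n}\qquad\text{for }j\ge s.\tag{6.9}$$
If $j>n/8$, concavity and (6.8) bound the left side by $-k^2/(64n)$.

Suppose instead that $s\le j\le n/8$. We have $\Pr(E)=\frac{2j}n\cdot\frac N{n-1}\ge\frac{3j}{2n}$. Let $Y$ count the other unread positions that belong to a pair. Then
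$$\mathbb E[Y\mid E]=(k-1)\frac{2j-2}{n-2}\le\frac{k-1}4.$$
On $E$ we have $j'-j\ge k-1-Y$. By Markov's inequality and $k\ge2$,
$$\Pr(j'-j\ge k/4)\ge\frac{3j}{4n}.$$
On this event, with $y=j+s\le2j$,
$$\Lambda(j)+\Lambda'(j)(j'-j)-\Lambda(j')\ge\frac k8\int_0^{k/8}\frac{y+k}{(y+t)^2}\,dt\ge\frac{k^2}{64y}\ge\frac{k^2}{128j}.$$
The left side is always nonnegative, and $\Lambda'(j)\mathbb E[j'-j]\le0$. So the left side of (6.9) is at most $-3k^2/(512n)$, which proves the claim.

**Step 3: a maximum principle.** Let $c=200n\epsilon/k^2$. By (6.8) and (6.9), every $j\ge s$ satisfies
$$\phi_j-c\Lambda(j)<\mathbb E[\phi_{j'}-c\Lambda(j')].$$
The maximum of $\phi_j-c\Lambda(j)$ over $0\le j\le n/2$ is therefore attained at some $j<s$. Hence $\phi_k\le\phi_{s-1}+c\Lambda(k)$. The lemma follows from $\Lambda(k)\le k\big(1+\log(n/k)+\log(1+k/s)\big)$. ∎

*Proof of Theorem 1.* Lemmas 8 and 9 give $\phi_k\lesssim\epsilon r\log r$. Start from $D=S$, and form $D'$ by copying a uniform $k$-subset of the read examples into the unread positions. Each read example has expected advantage $n\operatorname{gen}(A)/N$, so
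$$\mathbb E[F_{D'}(u)-F_S(u)]=-\operatorname{gen}(A)/r.$$
By (6.4), $\operatorname{gen}(A)\le r(\phi_k+\epsilon)\lesssim\epsilon r^2\log r$. ∎

### 6.3 Proof of Theorem 3

Let $\rho$ be uniform on $[0,1]$, so that the entries of $S$ are almost surely distinct. In both constructions the algorithm reads a uniform set of $N$ positions. We write $W_x$ for the multiplicity of $x$ in a dataset $D$.

**First construction.** Models are sets $V\subset[0,1]$ with $|V|\le n$, and
$$f(V;z)=\frac{|V|}n+\mathbf 1[z\notin V],\qquad\text{so that}\qquad F_D(V)=1-\frac1n\sum_{x\in V}(W_x-1).$$
The algorithm outputs the set of values it reads. Its optimization error is the expectation of $\frac1n\sum_x(W_x-1)_+$, summed over the values it misses. A repeated value is missed with probability at most $k(k-1)/(n(n-1))$. The error is therefore at most $k^2/n^2$, and it vanishes if $k\le1$.

On $S$, the output has empirical risk $1$ and population risk $1+N/n$, while $F^*=1$. This proves (b). For $k\ge2$, taking $\epsilon=k^2/n^2$ gives the ratio $Nn/k^2=r+r^2$.

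**Second construction.** We build a loss from affine minorants of a potential, as in Savage's representation of scoring rules [16]. Our potential has a concave part, which produces the logarithm.

For a finite multiset with multiplicities $v=(v_x)$, let $e(v)=\sum_x(v_x-1)_+$. Let $H_i$ be the harmonic numbers, with $H_0=0$, and define
$$b(l)=4\sum_{i=0}^{l-1}H_i,\qquad \psi(y)=\int_0^y\log\frac{3n}{t+2k}\,dt,\qquad \Phi(v)=\sum_xb(v_x)+\psi(e(v)).$$
The function $\psi$ is increasing and concave on $[0,n]$. For a multiset $v$ of size $N$, put $\hat e=e(v)$ and $\delta=k/(\hat e+2k)\le1/2$. When $v_x\ge1$, let
$$\tau_x=2\min\{\delta,1/v_x\},\qquad \omega_v(x)=\psi'(\hat e)+4H_{v_x}-\tau_x.$$
When $v_x=0$, let $\omega_v(x)=0$. Define the affine function
$$a_v(W)=\Phi(v)+\sum_x\omega_v(x)(W_x-v_x).$$

**Lemma 10.** *Let $W$ be a multiset of size $n$. Then $a_v(W)\le\Phi(W)$ for every $v$ of size $N$. If $v$ is obtained by reading $N$ uniform positions of $W$, then $\mathbb E[\Phi(W)-a_v(W)]\le8k^2/N$.*

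*Proof.* Let $t=\sum_{x:v_x\ge1}(W_x-v_x)$, so that $t\le k$. We have
$$\Phi(W)-a_v(W)=\sum_{x:v_x\ge1}\Gamma_x+\sum_{x:v_x=0}b(W_x)+\big[\psi(e(W))-\psi(\hat e)-\psi'(\hat e)t\big],\tag{6.10}$$
where $\Gamma_x=b(W_x)-b(v_x)-(4H_{v_x}-\tau_x)(W_x-v_x)$.

**Step 1: one value.** Write $m=v_x\ge1$ and $\Delta=W_x-v_x$. We show that
$$\Gamma_x\ge2\zeta\Delta-\zeta^2(m-1)\qquad\text{for all }\zeta\in[-1,\delta].\tag{6.11}$$
This is clear for $\Delta=0$. Note also that for $m\ge2$ the right side is at most $\Delta^2/(m-1)$.

If $\Delta<0$, then
$$\Gamma_x=4\sum_{i=1}^{|\Delta|}(H_m-H_{m-i})-\tau_x|\Delta|\ge\frac{2\Delta^2}m.$$
This proves (6.11) for $m\ge2$. For $m=1$ we have $\Delta=-1$, and the right side of (6.11) is at most $2$.

If $\Delta>0$, then
$$\Gamma_x=4\sum_{i=0}^{\Delta-1}(H_{m+i}-H_m)+\tau_x\Delta\ge\frac{2\Delta(\Delta-1)}{m-1+\Delta}+\tau_x\Delta.$$
When $\tau_x=2\delta$, this is at least $2\zeta\Delta$. When $\tau_x=2/m$, it is at least
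$$\frac{2\Delta^2}{m-1+\Delta}\ge\frac{\Delta^2}{\max\{m-1,\Delta\}}.$$
This suffices, because $\zeta\le1/2$ also bounds the right side of (6.11) by $\Delta$.

**Step 2: the minorant property.** Put $t'=\max\{t,-\hat e\}$ and $y_0=\hat e+2k$. Then $e(W)\ge\hat e+t'$. The inequality $y\log(y/y_0)-(y-y_0)\le(y-y_0)^2/y_0$ gives
$$\psi(\hat e+t')\ge\psi(\hat e)+\psi'(\hat e)t'-t'^2/y_0.$$
Since $\psi$ is increasing and $t'\ge t$, the bracket in (6.10) is at least $-t'^2/y_0$.

Now sum (6.11) with $\zeta=t'/y_0\in[-1,\delta]$. As $\zeta t\ge\zeta t'$,
$$\sum_{x:v_x\ge1}\Gamma_x\ge2\zeta t-\zeta^2\hat e\ge t'^2/y_0.$$
Since $b\ge0$, the expression (6.10) is nonnegative.

**Step 3: the expected error.** Let $v$ be read from $W$, and put $e=e(W)$ and $\Delta_x=W_x-v_x\ge0$. By (6.10), concavity of $\psi$ and $H_{m+i}-H_m\le i/(m+1)$,
$$\Phi(W)-a_v(W)\le\sum_x\frac{2\Delta_x(\Delta_x-1)}{v_x+1}+2\delta t+\psi'(\hat e)\sum_{x:v_x=0}(W_x-1)_+.\tag{6.12}$$

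Two given copies of $x$ are both unread with probability $k(k-1)/(n(n-1))$. Given this event, Vandermonde's identity bounds the mean of $1/(v_x+1)$ by
$$\frac{\binom{n-1}{N+1}}{(W_x-1)\binom{n-2}{N}}=\frac{n-1}{(W_x-1)(N+1)}.$$
Summing over ordered pairs of copies, the first term of (6.12) has mean at most $2k^2/N$.

For the other terms, note that $\hat e\ge e-k$. At most $2e$ positions hold repeated values, so $\mathbb Et\le2ek/n$. Together with $\delta\le k/(e+k)$, this bounds the mean of the second term by $4k^2/n$.

The third term vanishes if $e=0$. Otherwise its mean is at most $(k/n)^2e\log(3n/e)\le2k^2/n$. The three bounds add up to at most $8k^2/N$. ∎

Take as models all multisets $v$ of size $N$, with loss
$$f(v;z)=C-\frac1n\Big(\Phi(v)-\sum_x\omega_v(x)v_x\Big)-\omega_v(z),$$
and add one model with constant loss $C$. The loss takes finitely many values, and we choose $C$ to make it nonnegative. The algorithm outputs the multiset it reads.

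We have $F_D(v)=C-a_v(W)/n$. By Lemma 10 and $\Phi\ge0$, every model has empirical risk at least $C-\Phi(W)/n$. The optimization error is therefore at most $\epsilon=8k^2/(nN)$ on every dataset.

On $S$, the output has $\Phi(v)=0$ and $\omega_v(x)=3+\log\frac{3n}{2k}$ at each value read. Its empirical risk is $C$, and its population risk is $C+\frac Nn\big(3+\log\frac{3n}{2k}\big)$. Since $F^*\le C$, its generalization error and excess risk are both at least $\frac18r^2\log(1+r)\,\epsilon$.

The larger of $r+r^2$ and $\frac18r^2\log(1+r)$ is at least $\Psi(r)/9$. This proves (a). ∎

## 7. Proofs on Minibatch and Local SGD

### 7.1 Proof of Corollary 4

The indicators of the undrawn indices are negatively associated, so their sum obeys the Chernoff bound [7]. Its mean is $np$, which gives $\Pr(E^c)\le\exp(-np/8)<1/2$.

The event $E$ is independent of the data. Conditioning on it therefore defines an algorithm that leaves $\lceil np/2\rceil\ge2$ examples unread. Empirical suboptimality is nonnegative, so this algorithm has optimization error at most $2\epsilon$. Apply Theorem 1 with $r\le2/p$. ∎

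### 7.2 Proof of Theorem 5

The optimization estimates in this and the next subsection follow the averaged-iterate analysis of [11, 20, 22]. Fix a dataset $D$. Let $w_{m,t}$ be the iterate of machine $m$ before step $t$, and put
$$\bar F_t=\frac1M\sum_mF_D(w_{m,t}),\qquad \nabla_t=\frac1M\sum_m\nabla F_D(w_{m,t}),\qquad V_t=\frac1M\sum_m\|w_{m,t}-\bar w_t\|^2.$$
Nonnegative $L$-smooth losses satisfy $\|\nabla f\|^2\le2Lf$ [19]. By convexity and $\eta\le1/(2L)$, step $t$ increases $\frac1M\sum_m\|w_{m,t}-w^*\|^2$ by at most $2\eta F_D(w^*)-\eta\bar F_t$ in conditional expectation. Averaging does not increase this quantity. Hence
$$\sum_{t=1}^T\mathbb E_A\bar F_t\le2TF_D(w^*)+\|w^*\|^2/\eta.\tag{7.1}$$

The map $w\mapsto w-\eta\nabla F_D(w)$ is nonexpansive [9], and $V_t$ is half the mean squared distance between machines. Thus $\mathbb E_AV_{t+1}\le\mathbb E_AV_t+2L\eta^2\mathbb E_A\bar F_t$. Since $V_t=0$ at the start of each round,
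$$\sum_{t=1}^T\mathbb E_AV_t\le2L\eta^2(K-1)\sum_{t=1}^T\mathbb E_A\bar F_t.\tag{7.2}$$

For any fixed $u$, smoothness and convexity at each $w_{m,t}$ give
$$F_D(\bar w_{t+1})-F_D(u)\le\langle\nabla_t,\bar w_{t+1}-u\rangle+\frac L2\|\bar w_{t+1}-\bar w_t\|^2+\frac L2V_t.$$
Write $\bar w_{t+1}=\bar w_t-\eta(\nabla_t+\nu_t)$. Given the past, $\nu_t$ has mean zero and second moment at most $2L\bar F_t/M$. Expanding $\|\bar w_t-u\|^2$ around $\bar w_{t+1}$ shows that the right side has expectation at most
$$\frac{\mathbb E_A\|\bar w_t-u\|^2-\mathbb E_A\|\bar w_{t+1}-u\|^2}{2\eta}+\eta\,\mathbb E_A\|\nu_t\|^2+\frac L2\mathbb E_AV_t.$$
Put $\xi(D)=\theta\big(2F_D(w^*)+\|w^*\|^2/(\eta T)\big)$. By (7.1) and (7.2), every $\tau\le T$ satisfies
$$\sum_{t=1}^\tau\mathbb E_A[F_D(\bar w_{t+1})-F_D(u)]+\frac{\mathbb E_A\|\bar w_{\tau+1}-u\|^2}{2\eta}\le\frac{\|u\|^2}{2\eta}+T\xi(D).\tag{7.3}$$
So $\hat w$ satisfies (4.1) with $\Omega(u)=\|u\|^2/(2\eta T)$.

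It remains to bound $\mathbb E\,\Omega(\hat w)$ for $D\in\{S,X\}$, with $N=MT$. The mean $\bar\xi=\mathbb E\,\xi(D)$ is the same in both cases. Since $\nabla F(w^*)=0$, (P1) gives
$$g^2:=\mathbb E\|\nabla F_D(w^*)\|^2\le2LF^*\Big(\frac1n+\frac1{N+1}\Big)\le\frac{4LF^*}{MT}\le\frac{\bar\xi}{\eta T}.$$
Let $\Delta^2=\max_{\tau\le T}\mathbb E\|\bar w_{\tau+1}-w^*\|^2$, which is finite by the derivation of (7.1). By convexity and the Cauchy–Schwarz inequality, $\mathbb E[F_D(w^*)-F_D(\bar w_{t+1})]\le g\Delta$. Taking $u=w^*$ in (7.3) then yields
$$\Delta^2\le\|w^*\|^2+2\eta T\bar\xi+2\eta Tg\Delta,\qquad\text{and hence}\qquad \Delta^2\le2\|w^*\|^2+8\eta T\bar\xi.$$
Therefore $\mathbb E\,\Omega(\hat w)\le3\|w^*\|^2/(\eta T)+8\bar\xi$.

Theorem 2 with $r\le1$ bounds the generalization error by a constant times $\|w^*\|^2/(\eta T)+\bar\xi$. By (7.3), the same bound holds for $\mathbb EF_S(\hat w)-F^*$. Adding the two proves the theorem. ∎

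### 7.3 Proof of Theorem 6

Keep the notation of Section 7.2. The gradient step is now $(1+\eta L)$-Lipschitz, so
$$\mathbb E_AV_{t+1}\le(1+\eta L)^2\,\mathbb E_AV_t+\eta^2\sigma^2.$$
As $\eta LK\le1/2$ and $V_t=0$ at the start of each round, $\mathbb E_AV_t\le3(K-1)\eta^2\sigma^2$.

Smoothness, $\eta\le1/L$ and $\|\nabla_t-\nabla F_D(\bar w_t)\|^2\le L^2V_t$ give
$$\mathbb E_AF_D(\bar w_{t+1})\le\mathbb E_A\Big[F_D(\bar w_t)-\frac\eta2\|\nabla F_D(\bar w_t)\|^2+\frac{\eta L^2}2V_t\Big]+\frac{L\eta^2\sigma^2}{2M}.$$
Inserting the PL inequality and iterating, we get
$$\operatorname{opt}(A,D)\le(1-\eta\mu)^TF_D(0)+\frac{L\eta\sigma^2}{2\mu M}+\frac{3L^2\eta^2(K-1)\sigma^2}{2\mu}.$$
Take the right side as $\xi(D)$ and let $\Omega=0$. Theorem 2 with $r\le1$, followed by (3.1), gives the claim. ∎

## 8. Conclusion

An algorithm that optimizes well on every dataset and leaves at least two examples unread must generalize, whatever the loss. The worst-case ratio of its generalization error to its optimization error is of order $r+r^2\log(1+r)$. When a constant fraction of the data stays unread, linear speedup in generalization thus follows from linear speedup in optimization.

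Three limits remain. The bounds hold in expectation. They deteriorate exponentially with the number of with-replacement passes, so stability is still the better tool for long runs on smooth convex losses. Finally, all machines draw from one shared dataset, and the sharp ratio for machines with different data distributions is not determined here.
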